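\documentclass[12pt]{article}
\usepackage{amsmath, amssymb}

\begin{document}

\begin{center}
{\large\bf A Short Computation of the Dimension of the\\
Cheung--Ng Model of the Hong Kong Legislative Council}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
Cheung and Ng modelled the Legislative Council of Hong Kong (Legco), under the
rules of 2014, as a simple game played by the government and two groups of $n$
legislators. Their main theorem says that this game has dimension $1$ for
$n\le 2$, dimension $2$ for $n=3,4$ and dimension $3$ for $n\ge5$. We give a
short, self-contained proof for all $n$. The lower bounds come from three losing
coalitions and two exchanges of players, and the upper bounds from three vote
margins and one estimate relating them. The same coalitions and margins also give
a short proof of Cheung and Ng's theorem on the $C$-dimension and the
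$W$-dimension for $n\ge5$.
\end{abstract}

\section{Introduction}

In 2014, the Legislative Council of Hong Kong (Legco) had $35$ geographical and
$35$ functional seats. A government bill needed a majority of the whole Council,
while a bill moved by a legislator needed a majority in each of the two groups.
Cheung and Ng (2014) combined these rules into one voting system by treating the
government as an extra voter who supports exactly its own bills. They found that
this system has dimension $3$: it can be described by three simultaneous weighted
votes, but not by two. More generally, they determined the dimension for two
groups of any equal size $n$. In this article, we shall give a simpler proof of
their theorem. Throughout, ``Legco'' refers to their model.

The first real voting system shown to have dimension $3$ was the European Union
Council under the Nice rules (see Freixas (2004)). Generalizing Freixas's
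construction, Kurz and Napel (2016) used pairwise incompatible losing coalitions
to show that the Lisbon rules, with the populations of 2014, have dimension at
least $7$. The exact value is $8$, by Kober and Weltge (2021) and Ley et al.\
(2026). The last three papers quote the result on Legco, but we know of no proof
of it apart from the original one.

To exclude dimension $2$ for $n\ge5$, Cheung and Ng take a hypothetical pair of
weighted votes, average the weights within each group, compare the averages, and
arrive at a losing coalition which passes both votes. We shall instead apply the
criterion of Kurz and Napel to a suitable triple of coalitions. For $n=35$, the
argument can be given at once. Number the geographical members $1,\ldots,35$, the
functional members $36,\ldots,70$ and the government $71$. The coalitions
$$\{1,\ldots,52\},\qquad \{19,\ldots,70\},\qquad
\{1,\ldots,18\}\cup\{37,\ldots,53\}\cup\{71\}$$
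all lose. The first two both win after exchanging $1$ and $70$. Either of them and
the third both win after exchanging $36$ and $71$. An exchange preserves total
weight, so a weighted vote which accepts every winning coalition can reject at
most one of the three. Hence three weighted votes are needed.

The criterion is proved in section 2. In section 3, we compute the dimension for
every $n$, then the $C$-dimension and the $W$-dimension for $n\ge5$, and we
indicate which ingredients go back to Cheung and Ng. Section 4 summarizes the
argument.

\section{Dimension and exchanges of players}

\noindent
{\bf Definition 1.} A {\it simple game} on a finite set $N$ of players declares
each coalition $S\subseteq N$ to be {\it winning} or {\it losing}, so that $N$
wins, $\emptyset$ loses and supersets of winning coalitions win. It is
{\it weighted} if there are weights $w_j\ge0$ and a quota $q$ such that $S$ wins
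exactly when $w(S)=\sum_{j\in S}w_j\ge q$. A coalition wins in an
{\it intersection} of games on $N$ if it wins in each of them. The
{\it dimension} of a simple game is the least number of weighted games of which it
is the intersection.

\medskip
The following variants (see Freixas and Marciniak (2009)) are needed only for
Theorem 2. Write $i\le_D j$ if, for every $U\subseteq N\setminus\{i,j\}$ such that
$U\cup\{i\}$ wins, $U\cup\{j\}$ wins too. Call $i$ {\it crucial} in $S$ if $S$
wins and $S\setminus\{i\}$ loses. Write $i\le_d j$ if, for every $k$, the player
$j$ is crucial in at least as many coalitions of size $k$ as $i$ is. A game is
{\it complete} if any two players are comparable under $\le_D$, and {\it weakly
complete} if they are comparable under $\le_d$. Replacing ``weighted'' by
``complete'' or ``weakly complete'' in the definition of dimension gives the
{\it $C$-dimension} or the {\it $W$-dimension} respectively.

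We say that two losing coalitions $L$ and $L'$ {\it clash} if an exchange of
players makes both of them win, that is, if there are $X\subseteq L\setminus L'$
and $Y\subseteq L'\setminus L$ such that
$$M=(L\setminus X)\cup Y\qquad\mbox{and}\qquad M'=(L'\setminus Y)\cup X$$
are winning. The next statement is the criterion of Kurz and Napel (2016,
Observation 1) for such exchanges, together with its analogue for complete games.
For the general theory of trades, see Taylor and Zwicker (1999).

\medskip\noindent
{\bf Proposition 1.} {\it If a simple game has $r$ losing coalitions which clash
pairwise, then its dimension is at least $r$. If all the exchanges are
one-for-one, then its $C$-dimension is also at least $r$.}

\medskip\noindent
{\bf Proof.}\, Write the game as an intersection. Each of the $r$ coalitions loses
in some factor, so it suffices to show that no two of them, $L$ and $L'$, lose in
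the same factor. Note that $M$ and $M'$ win in every factor. In a weighted factor,
$$w(L)+w(L')=w(M)+w(M')\ge 2q,$$
so $L$ or $L'$ wins. In a complete factor, with $X=\{i\}$ and $Y=\{j\}$, either
$i\le_D j$ and $L'$ wins because $M'$ does, or $j\le_D i$ and $L$ wins because $M$
does. \hfill$\blacksquare$

\section{The Legco system}

Let $n\ge1$. The players are the legislators, who form the groups
$G=\{1,\ldots,n\}$ and $F=\{n+1,\ldots,2n\}$, and the government $g=2n+1$. A
coalition $S$ has {\it type} $(a,b)$, where $a=|S\cap G|$ and $b=|S\cap F|$. Let
$m=\lfloor n/2\rfloor+1$ be the smallest majority of a group, so that $2m=n+1$ for
odd $n$ and $2m=n+2$ for even $n$.

\medskip\noindent
{\bf Definition 2.} In {\it Legco of size $2n$}, a coalition $S$ of type $(a,b)$
wins if and only if
\begin{enumerate}
\item[(a)] $g\in S$ and $a+b\ge n+1$; or
\item[(b)] $g\notin S$, $a\ge m$ and $b\ge m$.
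\end{enumerate}

\noindent
{\bf Theorem 1} (Cheung and Ng (2014)){\bf.} {\it The dimension of Legco of size
$2n$ equals $1$ for $n=1,2$, equals $2$ for $n=3,4$, and equals $3$ for $n\ge5$.}

\medskip\noindent
{\bf Proof.}\, Let $s=n-m$ be the number of votes a group can spare. The three
cases of the theorem are $s=0$, $s=1$ and $s\ge2$.

\medskip\noindent
{\it Lower bounds.} The coalitions
$$L_1=\{1,\ldots,n+m-1\}\qquad\mbox{and}\qquad L_2=\{n-m+2,\ldots,2n\}$$
have types $(n,m-1)$ and $(m-1,n)$, so they lose. Exchanging $1$ and $2n$ gives
the types $(n-1,m)$ and $(m,n-1)$. Hence $L_1$ and $L_2$ clash if $s\ge1$.

Now let $s\ge2$. The set $X=\{n+1,\ldots,2m\}$ lies in $L_1$, in $L_2$ and in the
winning coalition $T=\{1,\ldots,m\}\cup\{n+1,\ldots,n+m\}$. The coalition
$$L_3=(T\setminus X)\cup\{g\}$$
has only $n$ legislators, so it loses. For $i=1$ or $2$, exchange $X$ in $L_i$ for
$g$ in $L_3$. Then $L_3$ becomes $T$, while $L_i$ now consists of $g$ and
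$$(n+m-1)-(2m-n)=n+s-1\ge n+1$$
legislators. Hence $L_i$ and $L_3$ clash. By Proposition 1, the dimension is at
least $2$ if $s\ge1$, and at least $3$ if $s\ge2$.

\medskip\noindent
{\it Upper bounds.} Define the three margins of a coalition $S$ by
$$(x,y,z)=\begin{cases}
(a-m,\ b-m,\ a+b-2m) & \mbox{if } g\notin S,\\
(a-1,\ b-1,\ a+b-n-1) & \mbox{if } g\in S.
\end{cases}$$
Each has the form $w(S)-q$ with non-negative weights, those of $g$ being $m-1$,
$m-1$ and $2m-n-1$. Since $a+b\ge n+1$ forces $a,b\ge1$, Definition 2 says that
$S$ wins exactly when $x,y,z\ge0$. So the dimension is at most $3$. Moreover,
$a,b\le n$ gives
$$z-s\le x,y<n.$$
If $s=0$, the single condition $z\ge0$ therefore describes the game. If $s=1$,
then $S$ wins when $z>0$ and loses when $z<0$, so $x$ and $y$ only break the tie
$z=0$. The game is then described by the two weighted conditions
$$nz+x\ge0\qquad\mbox{and}\qquad nz+y\ge0,$$
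which hold when $z>0$, fail when $z<0$, and read $x,y\ge0$ when $z=0$.
\hfill$\blacksquare$

\medskip
Up to the choice of the quotas and of the weights of $g$, the system $x,y,z\ge0$
is the realization given by Cheung and Ng. They treat $n=1,2,3,4$ by four separate
numerical realizations, which we have replaced by the standard device of breaking
ties with a large multiplier. They also use a swap between $G$ and $F$ to exclude
dimension $1$. For odd $n$, they bound the $C$-dimension by a chain of swaps
through seven losing coalitions, in which $g$ is swapped with a legislator. Our
argument is shorter because $X$ lies in $L_1\cap L_2$, so that a single coalition
$L_3$ clashes with both $L_1$ and $L_2$ through the same exchange, whatever the
parity of $n$.

Avoiding the averaging of weights also removes a step of the original proof which
needs more justification than is given there. Averaging over symmetric players
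keeps winning coalitions winning, but in general it need not keep losing
coalitions losing, because different images of a losing coalition may fail
different conditions. For example, unanimity of two players is the intersection of
the games with quota $1$ and weights $(2,0)$ and $(0,2)$. After averaging, both
have weights $(1,1)$, and either player wins alone.

The same coalitions and margins give the second theorem of Cheung and Ng.

\medskip\noindent
{\bf Theorem 2} (Cheung and Ng (2014)){\bf.} {\it Let $n\ge5$. For even $n$, Legco
of size $2n$ has $C$-dimension $2$ and $W$-dimension $1$. For odd $n$, it has
$C$-dimension $3$ and $W$-dimension $2$.}

\medskip\noindent
{\bf Proof.}\, We use two standard facts. First, in an intersection of weighted
games, $i\le_D j$ if $j$ weighs at least as much as $i$ in every factor. Second,
$i\le_D j$ implies $i\le_d j$, since interchanging $i$ and $j$ then maps each
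coalition in which $i$ is crucial to one in which $j$ is crucial. In particular,
weighted games are complete and weakly complete. The weights in our margins are as
follows, where $m\ge3$:
$$\begin{array}{c|ccc}
 & G & F & g\\ \hline
x & 1 & 0 & m-1\\
y & 0 & 1 & m-1\\
z & 1 & 1 & \mbox{$1$ ($n$ even), $0$ ($n$ odd)}
\end{array}$$

\noindent
{\it Even $n$.} The games $\{x,z\ge0\}$ and $\{y,z\ge0\}$ are complete by the
first fact, and their intersection is Legco. As $L_1$ and $L_2$ clash through a
one-for-one exchange, the $C$-dimension is $2$. All legislators are equivalent
under $\le_d$ by symmetry, and the table gives $j\le_D g$ for each legislator $j$.
So Legco is weakly complete, and its $W$-dimension is $1$.

\medskip\noindent
{\it Odd $n$.} Now $|X|=1$, so all the exchanges among $L_1,L_2,L_3$ are
one-for-one. The $C$-dimension is thus $3$, by Proposition 1 and Theorem 1. The
game $\{x,y\ge0\}$ is weakly complete, again because the legislators are symmetric
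and $j\le_D g$ for each of them. Intersecting it with the weighted game
$\{z\ge0\}$ shows that the $W$-dimension of Legco is at most $2$.

It remains to see that $1$ and $g$ are incomparable under $\le_d$ in Legco. At
size $n+1$, the player $1$ is crucial in $T$, while every coalition containing $g$
loses. At size $n+m$, the player $g$ is crucial in all $\binom{n}{m-1}$ coalitions
of type $(m-1,n)$ containing $g$. On the other hand, $1$ can be crucial in a
coalition containing $g$ only at size $n+2<n+m$, and in a coalition without $g$
only if $a=m$. So at size $n+m$, the player $1$ is crucial only in the coalitions
of type $(m,n)$ containing $1$, and these number
$\binom{n-1}{m-1}<\binom{n}{m-1}$. \hfill$\blacksquare$

\section{Conclusion}

In the model of Cheung and Ng, a bill can fail for lack of a functional majority,
of a geographical majority, or of an overall majority. The coalitions $L_1$, $L_2$
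and $L_3$ miss these three majorities respectively by one vote. If each group can
spare one vote, no single weighted condition satisfied by all winning coalitions
detects both of the first two failures. If each group can spare two votes, no such
condition detects any two of the three. Together with the three margins, this
shows that the dimension is $\min\{s+1,3\}=\min\{\lceil n/2\rceil,3\}$ for every
$n\ge1$.

\section*{References}
\begingroup
\setlength{\parindent}{0pt}
\setlength{\parskip}{5pt}

Cheung W.-S. and Ng T.-W., A three-dimensional voting system in Hong Kong.
European Journal of Operational Research 2014; 236; 292--297. arXiv:1401.4795.

Freixas J., The dimension for the European Union Council under the Nice rules.
European Journal of Operational Research 2004; 156; 415--419.

Freixas J. and Marciniak D., A minimum dimensional class of simple games.
TOP 2009; 17; 407--414.

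Kober S. and Weltge S., Improved lower bound on the dimension of the EU council's
voting rules. Optimization Letters 2021; doi:10.1007/s11590-020-01637-5.

Kurz S. and Napel S., Dimension of the Lisbon voting rules in the EU Council: a
challenge and new world record. Optimization Letters 2016; 10; 1245--1256.

Ley E., Merkert M. and Strautz H., Determining the dimension of the EU Council
voting rule. Preprint 2026; arXiv:2611.37353.

Taylor A.D. and Zwicker W.S., Simple Games: Desirability Relations, Trading,
Pseudoweightings. Princeton University Press: Princeton; 1999.
\par
\endgroup

\end{document}
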